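# The Price in Power of Finite-Sample False Discovery Rate Control in Two-Sided Gaussian Mean Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Sarkar (2026) exhibited configurations in which a covariance-aware procedure is more powerful than the Benjamini–Hochberg procedure while controlling the false discovery rate (FDR) at every mean vector. We ask how far such gains can go. Let $X\sim N_d(\mu,\Sigma)$, where $\Sigma$ is known, has diagonal entries at most one, and is otherwise arbitrary. Our benchmark is the Bayes oracle that ranks the hypotheses by their posterior null probabilities given all of $X$ and keeps the posterior FDR at most $\alpha$. We consider priors that satisfy a second-moment condition and under which the non-null means are conditionally independent with bounded densities. For any such prior, we construct a randomized procedure that controls the FDR at every $\mu$ and whose expected number of true discoveries falls short of the oracle's by at most $Cd/\sqrt{\log d}$, with $C$ free of $\Sigma$. This order is optimal in the worst case, and the loss can be of order $d$ if the non-null distribution has an atom. When the smallest eigenvalue of $\Sigma$ is at least $d^{-1/5}$, one procedure attains the bound for all i.i.d. two-group priors with bounded, exponentially tailed densities. The main tool is a confidence bound for the false discoveries of an arbitrary, slightly randomized selection rule, computed from the data used for selection. The construction is theoretical, and its constants are large.

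## 1. Introduction

The procedure of Benjamini and Hochberg (1995), henceforth BH, controls the FDR for independent and for positively regression dependent statistics (Benjamini and Yekutieli, 2001; Sarkar, 2002). Two-sided tests of correlated Gaussian means generally fall outside this theory, and BH can fail for them (Dobriban, 2026; Lei, 2026). With a known covariance matrix, validity can be restored by conditional calibration (Fithian and Lei, 2022) or by shifting the $p$-values (Sarkar and Zhang, 2025; Ghosh and Sarkar, 2025). Correlation is also a source of information, as Hall and Jin (2010) showed for signal detection. If the other means were known, $\mu_i$ could be measured with the conditional variance $\tau_i=\operatorname{Var}(X_i\mid X_{-i})$.

Ghosh and Sarkar (2026) observed that shifted BH can outperform BH when the signals lie in coordinates with small $\tau_i$. This raises a general question. How much of the information in the covariance can a procedure use, if it must control the FDR at every mean vector?

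The natural yardstick is the oracle based on local false discovery rates (Efron et al., 2001; Müller et al., 2004; Sun and Cai, 2007, 2009). It uses the dependence fully, but its error guarantee relies on the prior. The work closest to ours is that of Ahn, Lin and Mei (2022), who asked whether finite-sample frequentist control is compatible with Bayes-optimal power. For regression with isotropic random covariates, they constructed valid procedures and conjectured their near-optimality from a replica calculation. Ghosh and Chakrabarti (2026) proved asymptotic Bayes-risk optimality results for sparse signals under one-factor dependence. We know of no earlier result that combines finite-sample control with oracle power for a general covariance matrix.

We make three contributions. In all of them $\Sigma$ is known and has diagonal entries at most one. It may be singular and may have any number of strong factors.

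First, we show that any selection rule can be audited from the data it has already used. We perturb its input by noise that is negligible in total variation, and we bound its number of false discoveries, averaged over that noise. The bound is valid at every $\mu$. It is accurate to order $d/\sqrt{\log d}$ under the priors of Definition 2.1, which have conditionally independent non-null means, bounded densities and bounded second moments (Theorem 3.3).

Second, we obtain a procedure that controls the FDR at every $\mu$ and, under a given prior of this kind, loses $O(d/\sqrt{\log d})$ true discoveries relative to the oracle, uniformly in $\Sigma$ (Theorems 4.2 and 4.3). An i.i.d. prior need not be known if it has exponential tails and $\lambda_{\min}(\Sigma)\ge d^{-1/5}$ (Theorem 4.5). For a given i.i.d. prior in the class, the procedure is, up to the same error, at least as powerful under every $\Sigma$ as the oracle is for independent unit-variance data (Theorem 4.6).

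Third, we identify the limits of this phenomenon. The order $d/\sqrt{\log d}$ cannot be improved, even for independent statistics (Theorem 5.1). If the non-null distribution has an atom, strong correlation can force a loss of order $d$ (Theorem 5.2).

Several ingredients are borrowed. Our estimator has the product form of Luo, Fithian and Lei (2024): a conditional selection probability times an estimate of the null indicator. They proved that their estimator has nonnegative bias for any rule, and bounded its variance for the Lasso in block-orthogonal designs. We estimate the indicator by Fourier deconvolution, as in Jin (2008). Removal of principal factors follows Fan, Han and Gu (2012), and randomized selection follows Tian and Taylor (2018). The division of $\alpha$ between calibration and confidence failure is as in Ghosh and Sarkar (2026). The new points are that a negligible perturbation makes the estimator concentrate for every rule and every $\mu$, and that the confounding of means with factors can be handled for every $\Sigma$.

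Section 2 defines the oracle and collects the Gaussian tools. Section 3 derives the confidence bound, and Section 4 turns it into a testing procedure. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

## 2. The Oracle and the Gaussian Machinery

Throughout, $d\ge3$, $\alpha\in(0,1)$, and $X\sim N_d(\mu,\Sigma)$, where $\Sigma$ is known and positive semidefinite with all $\Sigma_{ii}\le1$. We test $H_i:\mu_i=0$ against $\mu_i\ne0$. Let $\mathcal I_0$ be the set of true nulls and $I=(I_1,\dots,I_d)$ its indicator vector.

A procedure is a possibly randomized rejection set $\mathcal S$, with $V(\mathcal S)=|\mathcal S\cap\mathcal I_0|$ false and $T(\mathcal S)=|\mathcal S|-V(\mathcal S)$ true discoveries. It is *valid* if
$$\mathrm{FDR}_\mu=\mathbb E_\mu\{V(\mathcal S)/\max(|\mathcal S|,1)\}\le\alpha\qquad\text{for all }\mu\in\mathbb R^d.$$
We write $\zeta$ for a standard normal variable, $\varphi$ for its density, and $\mathbf 1$ for the vector of ones.

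### 2.1 Introducing the oracle

**Definition 2.1.** For $b\ge1$, a prior $G$ on $\mathbb R^d$ belongs to $\mathcal P(b)$ if:

1. given $\mathcal I_0$, the nonzero means are independent, with Lebesgue densities bounded by $b$;
2. $\mathbb E_G(\mu-\bar\mu\mathbf 1)(\mu-\bar\mu\mathbf 1)'\preceq b^2\,\mathrm{Id}$ for some number $\bar\mu\in[-b,b]$.

For suitable $b$, this includes i.i.d. two-group priors whose non-null density is bounded and has finite variance. It also allows any law for $\mathcal I_0$ when the non-null means are drawn independently from such a density with mean zero. Below, $C$ denotes constants that depend only on $\alpha$ and $b$.

**Definition 2.2.** Let $\ell_i(x)=\mathbb P_G(\mu_i=0\mid X=x)$, taking a Borel version with values in $[0,1]$ on all of $\mathbb R^d$. Let $L_k$ be the sum of the $k$ smallest $\ell_i(X)$, with $L_0=0$. The *oracle* $\mathcal S^*$ rejects the $k^*=\max\{k:L_k\le\alpha k\}$ hypotheses with the smallest $\ell_i(X)$. Its power is $T^*(G,\Sigma)=\mathbb E_GT(\mathcal S^*)$.

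**Remark 2.3.** Since $k-L_k$ is nondecreasing, the oracle is the most powerful procedure whose rejection set always has posterior expected false discovery proportion at most $\alpha$. If only the prior average of the FDR is constrained, further power can come from letting this proportion vary widely (Heller and Rosset, 2021; Nie and Wu, 2023). We do not claim to match that larger benchmark.

### 2.2 Basic Gaussian results

We use the following standard facts without proof.

**Result 2.4.**

(i) If $\psi:\mathbb R^n\to[0,1]$ is Borel, $Z\sim N_n(0,\mathrm{Id})$ and $s>0$, then $z\mapsto\mathbb E\psi(z+sZ)$ is smooth with bounded derivatives, and its gradient has norm at most $1/s$.

(ii) If $W\sim N(m,A)$, then $\operatorname{Var}\|W\|^2=2\operatorname{tr}(A^2)+4m'Am$.

(iii) (Gebelein, 1941.) If $(W_1,W_2)$ is bivariate normal with correlation $\rho$, and $\chi_1,\chi_2$ take values in $[0,1]$, then $|\operatorname{Cov}\{\chi_1(W_1),\chi_2(W_2)\}|\le|\rho|$.

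For $\omega\ge1$, define the Fejér kernel and its Gaussian deconvolution,
$$f(u)=\int_{-1}^1(1-|w|)\cos(\omega wu)\,dw=\frac{\sin^2(\omega u/2)}{(\omega u/2)^2},\qquad \kappa(u)=\int_{-1}^1(1-|w|)e^{\omega^2w^2/2}\cos(\omega wu)\,dw.$$
With $B=e^{\omega^2/2}$, these formulas give
$$0\le f\le f(0)=1,\qquad |f'|\le\omega,\qquad |u|f(u)\le2/\omega,\qquad \int f=2\pi/\omega,\tag{1}$$
$$\mathbb E\kappa(u+\zeta)=f(u),\qquad|\kappa|\le B,\qquad|\kappa'|\le\omega B.\tag{2}$$

### 2.3 A concentration inequality

Let $\Pi$ be an orthogonal projection that commutes with $\Sigma$. Put
$$Y=\Pi X,\qquad\theta=\Pi\mu,\qquad\Gamma=\Pi\Sigma,$$
so that $Y\sim N_d(\theta,\Gamma)$. The $i$th column $\Gamma_i$ of $\Gamma$ equals $\operatorname{Cov}(X,Y_i)$. Hence, when $\Gamma_{ii}>0$,
$$S_i=X-\Gamma_iY_i/\Gamma_{ii}$$
is independent of $Y_i$.

Call a Borel function $F$ *$\Gamma$-smooth* if $z\mapsto F(x+\Gamma z)$ is continuously differentiable for each $x$. Write $\partial_jF$ for its derivative along $\Gamma_j$, and set
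$$[F]=\sup_x\sum_{j=1}^d|\partial_jF(x)|.$$
The next lemma uses Stein's method in the manner of Chatterjee (2007) and Nourdin and Viens (2009).

**Lemma 2.5.** Fix $\mu$ and a set $\mathcal N$ of indices with $\Gamma_{ii}\ge s^2$, where $s>0$. For $i\in\mathcal N$, let $F_i$ be $\Gamma$-smooth, with $|F_i|\le B_0$ and $\mathbb E_\mu\{F_i(X)\mid S_i\}=0$. If $F=\sum_{i\in\mathcal N}F_i$ has $[F]\le B_1$, then for every positive $\nu\ge\sqrt{\pi/2}\,B_0B_1/s$ and $t>0$,
$$\mathbb P_\mu\{|F(X)|>t\}\le2e^{-t^2/(2\nu)}.$$

*Proof.* Condition on $S_i$ and regard $F_i$ and $F$ as functions of $\zeta=(Y_i-\theta_i)/\sqrt{\Gamma_{ii}}$. Then $d/d\zeta=\Gamma_{ii}^{-1/2}\partial_i$. Put
$$\gamma_i(\zeta)=\frac1{\varphi(\zeta)}\int_\zeta^\infty F_i\varphi=-\frac1{\varphi(\zeta)}\int_{-\infty}^\zeta F_i\varphi .$$
The Mills ratio is at most $\sqrt{\pi/2}$ on $[0,\infty)$, so $|\gamma_i|\le\sqrt{\pi/2}\,B_0$. Integrating by parts in $\zeta$, averaging over $S_i$ and summing over $i$ gives, for $\lambda\ge0$,
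$$\mathbb E(Fe^{\lambda F})=\lambda\,\mathbb E\Big(e^{\lambda F}\sum_{i\in\mathcal N}\gamma_i\Gamma_{ii}^{-1/2}\partial_iF\Big)\le\lambda\nu\,\mathbb Ee^{\lambda F}.$$
Thus $\mathbb Ee^{\lambda F}\le e^{\nu\lambda^2/2}$. The same holds for $-F$, and Chernoff's bound completes the proof. ∎

## 3. Dependence-adaptive bounds for the number of false discoveries

A *selection rule* is a Borel map $\psi:\mathbb R^d\to\{0,1\}^d$. Fix any $M$ rules $\psi^1,\dots,\psi^M$ before seeing the data. Set
$$\epsilon=\frac{\alpha}{10\log d},\qquad\omega=\Big(1+\frac{\log d}{10}\Big)^{1/2},\qquad\eta=\epsilon^4d^{-1/4}.$$
Then $\epsilon<1/10$, $1+\omega\le1/\epsilon$, and $B^2=e\,d^{1/10}$.

### 3.1 Splitting the covariance matrix

From now on, $\Pi$ projects onto the eigenvectors of $\Sigma$ with eigenvalues at most $\epsilon^{-11}$. Since $\operatorname{tr}\Sigma\le d$,
$$\Gamma^2\preceq\epsilon^{-11}\Gamma,\qquad\operatorname{tr}(\Gamma^2)\le\epsilon^{-11}d,\qquad\operatorname{rank}(\mathrm{Id}-\Pi)\le\epsilon^{11}d.\tag{3}$$
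The vector $Y$ is weakly dependent, but its null coordinates need not be centered at zero. We therefore construct a list of possible centers, together with a check that the list is adequate.

Let $\mathcal L$ be spanned by $(\mathrm{Id}-\Pi)\mathbf 1$ and the eigenvectors with eigenvalues above $\max(\epsilon^{-11},\epsilon^{22}d)$. Let $\Pi_{\mathcal L}$ project onto $\mathcal L$, and put $Q=\mathrm{Id}-\Pi-\Pi_{\mathcal L}$. Then $Q$ is an orthogonal projection, and
$$\dim\mathcal L\le1+\epsilon^{-22},\qquad Q\mathbf 1=0,\qquad\operatorname{rank}Q\le\epsilon^{11}d,\qquad\|Q\Sigma Q\|_{\rm op}\le\epsilon^{22}d.\tag{4}$$
Choose an $\epsilon^5$-net $\mathcal H$ of the ball of radius $2d/\epsilon$ in $\mathcal L$, with $|\mathcal H|\le(1+4d/\epsilon^6)^{\dim\mathcal L}$. The check is the observable event
$$\mathcal C=\big\{\|X\|\le d/\epsilon,\ \ \|QX\|^2-\operatorname{tr}(Q\Sigma)\le\epsilon^{10}d/2\big\}.$$

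### 3.2 The confidence bound

Let $\widetilde X=X+\eta\Gamma Z$, where $Z\sim N_d(0,\mathrm{Id})$ is independent of everything else.

**Lemma 3.1.** For every $\mu$, the laws of $X$ and $\widetilde X$ are within total variation distance $\epsilon^2$.

*Proof.* In an eigenbasis of $\Sigma$, the perturbation multiplies each variance $\lambda_j\le\epsilon^{-11}$ by $1+\eta^2\lambda_j$ and leaves the others unchanged. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the Kullback–Leibler divergence is at most $\eta^4\operatorname{tr}(\Gamma^2)/4\le\epsilon^5/4$. Apply Pinsker's inequality. ∎

Define
$$\phi^a(x)=\mathbb E\psi^a(x+\eta\Gamma Z),\qquad R_a=\sum_i\phi_i^a(X),\qquad V_a=\sum_iI_i\phi_i^a(X).$$
Thus $R_a$ and $V_a$ are the numbers of discoveries and false discoveries of $\psi^a(\widetilde X)$, averaged over $Z$.

Let $\mathcal N=\{i:\Gamma_{ii}\ge\epsilon^6\}$. For $i\in\mathcal N$, put $s_i=\sqrt{\Gamma_{ii}}$, $\kappa_i=\kappa$, and
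$$m_i^a(x,c)=\mathbb E\,\phi_i^a\Big(x+\Gamma_i\,\frac{c+s_i\zeta-(\Pi x)_i}{s_i^2}\Big).$$
Then $m_i^a(X,c)$ is a function of $S_i$, and $m_i^a(X,\theta_i)=\mathbb E_\mu\{\phi_i^a(X)\mid S_i\}$.

For $i\notin\mathcal N$, the coordinate $Y_i$ is nearly noiseless, and we put $s_i=1$, $\kappa_i=f$ and $m_i^a(x,c)=\phi_i^a(x)$. In both cases, by Result 2.4(i),
$$\epsilon^3\le s_i\le1,\qquad0\le m_i^a\le1,\qquad|m_i^a(x,c)-m_i^a(x,c')|\le|c-c'|/s_i.\tag{5}$$

**Definition 3.2.** Let $\nu=85\epsilon^{-10}d^{37/20}$ and $t=\{2\nu\log(2M|\mathcal H|^2/\epsilon)\}^{1/2}$. For $h\in\mathcal H$, put
$$\widehat V_a(h)=\sum_{i=1}^dm_i^a(X,h_i)\,\kappa_i\Big(\frac{Y_i-h_i}{s_i}\Big).$$
On $\mathcal C$, the *confidence bound* $U_a$ is $\max_{h\in\mathcal H}\widehat V_a(h)+t+3\epsilon d$, truncated to $[0,R_a]$. Off $\mathcal C$, set $U_a=R_a$.

**Theorem 3.3.** For every $\Sigma$ as in Section 2 and any $M$ selection rules, the following hold.

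(i) For every $\mu\in\mathbb R^d$,
$$\mathbb P_\mu(V_a\le U_a\text{ for all }a)\ge1-2\epsilon.$$

(ii) For every $G\in\mathcal P(b)$, with $\Delta=2\pi bd/\omega+3t+6\epsilon d$,
$$\mathbb P_G(U_a\le V_a+\Delta\text{ for all }a)\ge1-12b^2\epsilon.$$
If $M\le d\exp(d^{1/8})$, then $\Delta\le Cd/\sqrt{\log d}$.

*Proof.* **Step 1: the check.** Write $\xi=\|Q\mu\|^2$, and call $\mu$ *regular* if $\|\mu\|\le2d/\epsilon$ and $\xi\le\epsilon^{10}d$. For regular $\mu$, let $h^*\in\mathcal H$ be nearest to $-\Pi_{\mathcal L}\mu$. Since $\theta=\mu-\Pi_{\mathcal L}\mu-Q\mu$, we have $\theta=\mu+h^*+r$ with $\|r\|\le2\epsilon^5\sqrt d$. Consequently,
$$(1+\omega)\sum_i|r_i|/s_i\le2\epsilon d.\tag{6}$$

The statistic $\|QX\|^2-\operatorname{tr}(Q\Sigma)$ has mean $\xi$. By (4) and Result 2.4(ii), its variance is at most $2\epsilon^{22}d^2+4\epsilon^{22}d\xi$. If $\xi>\epsilon^{10}d$, then $\mathcal C$ requires a deviation of at least $\xi/2$, which has probability at most $8\epsilon^2+16\epsilon^{12}\le\epsilon$. If $\|\mu\|>2d/\epsilon$, then $\mathcal C$ requires $\|X-\mu\|>d/\epsilon$, which has probability at most $\epsilon^2$. Therefore
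$$\mathbb P_\mu(\mathcal C)\le\epsilon\quad\text{whenever }\mu\text{ is not regular}.\tag{7}$$

Now let $G\in\mathcal P(b)$. We have $\mathbb E\|\mu\|^2\le4b^2d$ and $\mathbb E\|X\|^2\le5b^2d$. Hence the two norm conditions fail with total probability at most $6b^2\epsilon^2\le b^2\epsilon$. By (4),
$$\mathbb E\xi=\mathbb E\|Q(\mu-\bar\mu\mathbf 1)\|^2\le b^2\epsilon^{11}d,$$
so $\xi>\epsilon^{10}d/4$ has probability at most $4b^2\epsilon$. When $\xi\le\epsilon^{10}d/4$, Chebyshev's inequality shows that the second condition in $\mathcal C$ fails with probability at most $32\epsilon^2+16\epsilon^{12}\le4\epsilon$. Thus
$$\mathbb P_G(\mathcal C\text{ occurs and }\mu\text{ is regular})\ge1-9b^2\epsilon.\tag{8}$$

**Step 2: a decomposition.** Fix any $\mu$, $a$ and $h$, and drop the index $a$. With $u_i=(\theta_i-h_i)/s_i$, define
$$F_i(x)=m_i(x,h_i)\Big\{\kappa_i\Big(\frac{(\Pi x)_i-h_i}{s_i}\Big)-f(u_i)\Big\}-I_i\{\phi_i(x)-m_i(x,\theta_i)\},$$
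$$\beta_i=m_i(X,h_i)f(u_i)-I_i\,m_i(X,\theta_i).$$
Then
$$\widehat V(h)-V=\sum_iF_i(X)+\sum_i\beta_i.\tag{9}$$

**Step 3: the fluctuations.** Let $i\in\mathcal N$. By (2) and the independence of $Y_i$ and $S_i$, we have $\mathbb E_\mu\{F_i(X)\mid S_i\}=0$. Also, $F_i$ is $\Gamma$-smooth and $|F_i|\le B+2\le3B$.

Put $K=\epsilon^{-6}d^{3/4}$. Applying Result 2.4(i) to $z\mapsto\psi_i(x+\Gamma z)$, and then the Cauchy–Schwarz inequality, gives
$$[\phi_i]\le\sqrt d/\eta\le K.$$
By (3),
$$[x\mapsto(\Pi x)_i]=\sum_j|\Gamma_{ij}|\le\{d(\Gamma^2)_{ii}\}^{1/2}\le Ks_i.$$
The chain rule and (5) then give $[m_i(\cdot,c)]\le2K$ for every $c$. By the product rule,
$$[F_i]\le2K(B+1)+\omega BK+3K\le8BK/\epsilon.$$
Lemma 2.5 therefore applies with $B_0=3B$, $B_1=8BKd/\epsilon$ and $s=\epsilon^3$. Our $\nu$ is admissible, because
$$\sqrt{\pi/2}\,B_0B_1/s=24e\sqrt{\pi/2}\;\epsilon^{-10}d^{37/20}\le\nu.$$
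A union bound gives $|\sum_{i\in\mathcal N}F_i(X)|\le t$ for all $a$ and $h$, except with probability at most $\epsilon$.

For $i\notin\mathcal N$, we have $|F_i(X)|\le\omega|Y_i-\theta_i|$, whatever $a$ and $h$ are. The sum of these bounds has mean at most $\omega\epsilon^3d\le\epsilon^2d$, so it exceeds $\epsilon d$ with probability at most $\epsilon$. Hence, for every $\mu$, the event
$$\mathcal E=\Big\{\Big|\sum_iF_i(X)\Big|\le t+\epsilon d\ \text{ for all }a\text{ and }h\Big\}$$
has probability at least $1-2\epsilon$.

**Step 4: proof of (i).** If $\mu$ is not regular, the claim follows from (7), since $U_a=R_a\ge V_a$ off $\mathcal C$.

If $\mu$ is regular, take $h=h^*$. For non-null $i$, we have $\beta_i\ge0$. For null $i$, we have $u_i=r_i/s_i$, and (1) and (5) give $\beta_i\ge-(1+\omega)|u_i|$. By (6) and (9),
$$V_a\le\widehat V_a(h^*)+t+3\epsilon d\quad\text{on }\mathcal E.$$
As $V_a\in[0,R_a]$, truncation preserves this inequality.

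**Step 5: proof of (ii).** Let $\mu$ be regular, and let $h\in\mathcal H$ be arbitrary. For null $i$, (5) and (1) give
$$\beta_i\le|u_i|f(u_i)\le2/\omega.$$
For the non-nulls, (6) gives
$$\sum_{i\notin\mathcal I_0}\beta_i\le\sum_{i\notin\mathcal I_0}f(u_i)\le\sum_{i\notin\mathcal I_0}f\Big(\frac{\mu_i+h_i^*-h_i}{s_i}\Big)+2\epsilon d.$$

Since $h^*$ depends on $\mu$, we bound the last sum for every fixed pair $(h',h)\in\mathcal H^2$ in place of $(h^*,h)$. Given $\mathcal I_0$, its terms are then independent under $G$, lie in $[0,1]$, and have means at most $2\pi b/\omega$ by (1). By Hoeffding's inequality, all these sums are at most $2\pi b(d-|\mathcal I_0|)/\omega+t$, except with probability at most $|\mathcal H|^2e^{-2t^2/d}\le\epsilon$.

Combine this with (8), (9) and $\mathcal E$. With probability at least $1-12b^2\epsilon$, the event $\mathcal C$ occurs and
$$\max_h\widehat V_a(h)\le V_a+2\pi bd/\omega+2t+3\epsilon d\quad\text{for all }a.$$
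This gives $U_a\le V_a+\Delta$.

Finally, $\log|\mathcal H|$ is at most $C$ times a fixed power of $\log d$. If $M\le d\exp(d^{1/8})$, then $t$ is at most $Cd^{79/80}$ times a fixed power of $\log d$. Hence $\Delta\le Cd/\sqrt{\log d}$. ∎

## 4. Attaining the power of the oracle

### 4.1 The procedure

Fix *working priors* $G_1,\dots,G_J$, with posterior null probabilities $\ell^1,\dots,\ell^J$. For $k=1,\dots,d$, let $\psi^{j,k}(x)$ select the $k$ smallest coordinates of $\ell^j(x)$. Ties are always broken by index. Apply Definition 3.2 to these $M=Jd$ rules, noting that $R_{j,k}=k$.

**Definition 4.1** (*Certified local-fdr procedure, CLF*). Let $\alpha'=\alpha-2\epsilon$ and $q_{j,k}=\min(1,\alpha'k/U_{j,k})$, with $q_{j,k}=1$ if $U_{j,k}=0$. Choose $(j,k)$ to maximize $q_{j,k}(k-U_{j,k})$. With probability $q_{j,k}$, reject the hypotheses selected by $\psi^{j,k}(\widetilde X)$. Otherwise reject none.

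**Theorem 4.2.** For every $\Sigma$ as in Section 2 and any working priors, CLF has $\mathrm{FDR}_\mu\le\alpha$ for all $\mu\in\mathbb R^d$.

*Proof.* The chosen pair depends on $X$ and not on $Z$. Given $X$, the expected false discovery proportion is therefore $q_{j,k}V_{j,k}/k$. This is at most $\alpha'$ on the event in Theorem 3.3(i), and at most one elsewhere. Hence $\mathrm{FDR}_\mu\le\alpha'+2\epsilon=\alpha$. ∎

We say that the working priors *cover* $G$ if $J\le\exp(d^{1/8})$ and, for some $j$, the laws of $(I,X)$ under $G$ and $G_j$ are within total variation distance $1/\log d$. In particular, a known prior covers itself, with $J=1$. The following is our main result.

**Theorem 4.3.** Let $\Sigma$ be any known covariance matrix with diagonal entries at most one. Let $G\in\mathcal P(b)$ be covered by the working priors. Then
$$\mathbb E_GT(\mathrm{CLF})\ge T^*(G,\Sigma)-\frac{Cd}{\sqrt{\log d}},\tag{10}$$
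where $C$ depends only on $\alpha$ and $b$. More generally, for every procedure $\mathcal S$, valid or not,
$$\mathbb E_GT(\mathrm{CLF})\ge\mathbb E_GT(\mathcal S)-\frac2\alpha\,\mathbb E_G\Big\{\sum_{i\in\mathcal S}(\ell_i(X)-\alpha)\Big\}_+-\frac{Cd}{\sqrt{\log d}}.\tag{11}$$

*Proof.* Fix the covering index $j$, and put $\delta=1/\log d$.

**Step 1: the posterior probabilities are stable.** The squared losses below lie in $[0,d]$. Using Lemma 3.1, the covering condition, and the optimality of $\ell^j$ under $G_j$, we obtain
$$\begin{aligned}\mathbb E_G\|I-\ell^j(\widetilde X)\|^2&\le\mathbb E_{G_j}\|I-\ell^j(X)\|^2+(\epsilon^2+\delta)d\\&\le\mathbb E_{G_j}\|I-\ell(X)\|^2+(\epsilon^2+\delta)d\\&\le\mathbb E_G\|I-\ell(X)\|^2+(\epsilon^2+2\delta)d.\end{aligned}$$
Since $\ell(X)=\mathbb E_G(I\mid X,Z)$, orthogonality gives $\mathbb E_G\|\ell(X)-\ell^j(\widetilde X)\|^2\le(\epsilon^2+2\delta)d$. Thus $A=\|\ell(X)-\ell^j(\widetilde X)\|_1$ satisfies
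$$\mathbb E_GA\le d\sqrt{\epsilon^2+2\delta}.$$

**Step 2: the bounds follow the whole oracle path.** The rule $\psi^{j,k}(\widetilde X)$ minimizes the sum of $\ell_i^j(\widetilde X)$ over sets of size $k$. Comparing it with the set that attains $L_k$ gives
$$\sum_i\psi_i^{j,k}(\widetilde X)\ell_i(X)\le L_k+A.$$
Averaging over $Z$ yields $\mathbb E_G(V_{j,k}\mid X)\le L_k+\mathbb E_G(A\mid X)$.

Let $\mathcal B$ be the exceptional event in Theorem 3.3(ii). For all $k$, we have $U_{j,k}\le V_{j,k}+\Delta+d\,\mathbb I_{\mathcal B}$. Since $U_{j,k}$ is a function of $X$, conditioning gives
$$U_{j,k}\le L_k+D\quad\text{for all }k,\qquad D=\Delta+\mathbb E_G(A\mid X)+d\,\mathbb P_G(\mathcal B\mid X).\tag{12}$$
By Step 1 and Theorem 3.3(ii), $\mathbb E_GD\le Cd/\sqrt{\log d}$.

**Step 3: comparison.** Let $\Lambda\ge0$ be the maximum in Definition 4.1. Given $(\mu,X)$, the expected number of true discoveries of CLF is $q(k-V)$ at the chosen pair. Theorem 3.3(i) therefore gives
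$$\mathbb E_GT(\mathrm{CLF})\ge\mathbb E_G\Lambda-2\epsilon d.$$

Put $k=|\mathcal S|$ and $L=\sum_{i\in\mathcal S}\ell_i(X)\ge L_k$. Suppose $k\ge1$, and write $U=U_{j,k}$ and $q=q_{j,k}$. Then $(1-q)k\le(U-\alpha'k)_+/\alpha'$, and $U\le L+D$ by (12). As $\alpha'\ge\alpha/2$,
$$\Lambda\ge k-U-(1-q)k\ge k-L-D-\frac2\alpha\{(L-\alpha k)_++D+2\epsilon d\}.$$
The resulting bound on $\Lambda$ is trivial for $k=0$. Since $\mathbb E_G(k-L)=\mathbb E_GT(\mathcal S)$, taking expectations proves (11). For $\mathcal S=\mathcal S^*$ the positive part vanishes, which gives (10). ∎

**Remark 4.4.** (i) The final coin toss is needed only to cover cases in which many $\ell_i$ are close to $\alpha$. The step-up variant that takes the largest $k$ with $U_{j,k}\le\alpha'k$ for some $j$ is also valid. Let $\gamma>0$ and $n=\lceil(D+2\epsilon d)/\gamma\rceil$. By (12), this variant makes at least $k^*-n$ rejections whenever the oracle's last $n$ rejections have $\ell_i\ge\alpha+\gamma$.

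(ii) In Gaussian linear regression with a full-rank fixed design and known error variance, the least squares estimate is sufficient and, after a common rescaling, follows our model. Theorem 4.3 thus applies to variable selection under any degree of collinearity, with Definition 2.1 imposed on the rescaled coefficients.

### 4.2 Unknown prior

Let $\mathcal T(b)$ consist of the priors under which the $\mu_i$ are i.i.d. from $(1-p)\delta_0+pg$, where $p\in[0,1]$ and $g$ is a density with $g\le b$ and $\int e^{|u|/b}g(u)\,du\le2$. Since $\int u^2g\le2b^2$, we have $\mathcal T(b)\subset\mathcal P(2b)$.

**Theorem 4.5.** There is a list of working priors, depending only on $d$, for which CLF satisfies (10) and (11) for all $b\ge1$ and all $G\in\mathcal T(b)$, whenever $\Sigma$ is as in Section 2 and $\lambda_{\min}(\Sigma)\ge d^{-1/5}$.

*Proof.* We use moment matching, as in Ghosal and van der Vaart (2001). Put $\sigma=d^{-1/10}$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. The noise is the sum of independent $N(0,\sigma^2\mathrm{Id})$ and $N(0,\Sigma-\sigma^2\mathrm{Id})$ vectors. Hence the laws of $(I,X)$ under $(p,g)$ and $(\tilde p,\tilde g)$ are within total variation distance
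$$d\,\{|p-\tilde p|+\|(g-\tilde g)*\varphi_\sigma\|_1\}.\tag{13}$$

Conditioning $g$ on $[-\log^2d,\log^2d]$ changes it by at most $4e^{-\log^2d/b}$ in $L^1$. Cover this interval by $n=O(d^{1/10}\log^2d)$ disjoint intervals $E_r$ of length $\sigma$, with midpoints $c_r$. For a density supported on $[-\log^2d,\log^2d]$, put
$$a_{rl}(g)=\int_{E_r}\{(u-c_r)/\sigma\}^l g(u)\,du,\qquad\text{so that}\quad\sum_r|a_{rl}(g)|\le2^{-l}.$$
Expanding $\varphi_\sigma(x-u)$ about $u=c_r$ and using $\|\varphi^{(l)}\|_1\le\sqrt{l!}$ gives
$$\|(g-\tilde g)*\varphi_\sigma\|_1\le\sum_{r}\sum_{l\ge0}|a_{rl}(g)-a_{rl}(\tilde g)|.$$

The terms with $l>\lceil3\log d\rceil$ contribute $O(d^{-2})$. Classify the densities by their remaining moments, rounded to multiples of $d^{-3}$, and choose one density from each nonempty class. Pair each with every $\tilde p\in\{0,d^{-2},\dots,1\}$.

The resulting list has $\log J=O(d^{1/10}\log^4d)$. For each $G\in\mathcal T(b)$, some member makes (13) at most $C/d$. Thus the list covers $G$ once $d$ exceeds a constant depending on $b$, and Theorem 4.3 applies. For smaller $d$, the claims hold after enlarging $C$. ∎

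### 4.3 Revisit of the conditional variances

Suppose that the $\mu_i$ are i.i.d. For a vector $v$ of variances, define
$$T^{\rm ind}(v)=\sup\sum_i\mathbb E\{(1-I_i)\chi_i(\mu_i+\sqrt{v_i}\,\zeta)\},$$
where the supremum is over tests $\chi_i:\mathbb R\to[0,1]$ with $\sum_i\mathbb E\{(I_i-\alpha)\chi_i(\mu_i+\sqrt{v_i}\,\zeta)\}\le0$. This is the best power at marginal FDR $\alpha$ for independent statistics with variances $v_i$, the criterion of Sun and Cai (2007).

**Theorem 4.6.** Under the assumptions of Theorem 4.3, suppose that $G$ is an i.i.d. prior. Then $T^*(G,\Sigma)\le T^{\rm ind}(\tau_1,\dots,\tau_d)$. Moreover, whenever $v_i\ge\max(\Gamma_{ii},\epsilon^6)$ for all $i$,
$$\mathbb E_GT(\mathrm{CLF})\ge T^{\rm ind}(v)-Cd/\sqrt{\log d}.$$
In particular, this holds with $v=\mathbf 1$ for every $\Sigma$.

*Proof.* Let $e_i\sim N(0,\tau_i)$ be the residual of $X_i-\mu_i$ on $X_{-i}-\mu_{-i}$. Then $X$ is a function of $\mu_i+e_i$ and of variables independent of $(\mu_i,e_i)$. Hence $\mathbb P(i\in\mathcal S^*\mid\mu_i,e_i)=\chi_i(\mu_i+e_i)$ for some test $\chi_i$. These tests satisfy the constraint, because $\mathbb E(L_{k^*}-\alpha k^*)\le0$. This proves the first claim.

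For the second, take tests satisfying the constraint for $v$. Form $W$ by adding independent $N(0,v_i-\Gamma_{ii})$ variables to the coordinates of $Y+\bar\mu(\mathrm{Id}-\Pi)\mathbf 1$. Given $W$, put each $i$ in $\mathcal S$ independently with probability $\chi_i(W_i)$.

Given $\mu$, we have $W_i\sim N(\mu_i-w_i,v_i)$, where $w=(\mathrm{Id}-\Pi)(\mu-\bar\mu\mathbf 1)$. By (3), $\mathbb E\|w\|_1\le b\epsilon^{11/2}d$. The function $\bar\chi_i(u)=\mathbb E\chi_i(u+\sqrt{v_i}\,\zeta)$ is $\epsilon^{-3}$-Lipschitz, so
$$\sum_i\mathbb E\big|\mathbb P(i\in\mathcal S\mid\mu)-\bar\chi_i(\mu_i)\big|\le b\epsilon^2d.$$
Thus $\mathbb ET(\mathcal S)$ is within $b\epsilon^2d$ of the power of the given tests.

By Result 2.4(iii) and (3), the variance of $V(\mathcal S)-\alpha|\mathcal S|$ given $\mu$ is at most
$$d+\epsilon^{-6}\sum_{i,l}|\Gamma_{il}|\le d+\epsilon^{-12}d^{3/2}.$$
Also, $\sum_i(I_i-\alpha)\bar\chi_i(\mu_i)$ has nonpositive mean and variance at most $d$. Together these bounds give $\mathbb E\{V(\mathcal S)-\alpha|\mathcal S|\}_+\le Cd/\log d$. By Jensen's inequality, conditionally on $(X,\mathcal S)$, this also bounds the expected positive part in (11). Taking the supremum over the tests completes the proof. ∎

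**Remark 4.7.** For equicorrelated statistics with fixed $\rho\in(0,1)$ and large $d$, we have $\max(\Gamma_{ii},\epsilon^6)\le1-\rho\le\tau_i$. We may then take $v_i=\tau_i$, and the two bounds meet. Up to the stated error, a valid procedure obtains the power available if each mean had been observed independently with its conditional variance.

## 5. Limits of valid procedures

### 5.1 The order of the loss is sharp

Logarithmic rates are familiar from estimation of the null proportion (Cai and Jin, 2010). The next theorem shows that the same obstruction constrains every valid test.

**Theorem 5.1.** Fix $\alpha\in(0,1)$. Let $\Sigma=\mathrm{Id}$, and let the $\mu_i$ be i.i.d. from $\alpha\delta_0+(1-\alpha)N(0,3)$, so that $G\in\mathcal P(2)$. There is $c>0$ such that, for all large $d$, every valid procedure satisfies
$$\mathbb E_GT(\mathcal S)\le T^*(G,\mathrm{Id})-cd/\sqrt{\log d}.$$

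*Proof.* Constants in this proof may depend on $\alpha$. Let $g$ be the $N(0,3)$ density. Put $s=(\log d)^{-1/2}$, and define the lattice measure
$$g_s=s\sum_{n\in\mathbb Z}g(ns)\delta_{ns}.$$
As a function of $u$, the ratio $g(u)\varphi(x-u)/(g*\varphi)(x)$ is a normal density with variance $3/4$. Poisson summation therefore gives, uniformly in $x$,
$$\Big|\frac{(g_s*\varphi)(x)}{(g*\varphi)(x)}-1\Big|\le2\sum_{l\ge1}e^{-3\pi^2l^2/(2s^2)}\le d^{-3}.\tag{14}$$

Let $G'$ be the $d$-fold product of $\alpha\delta_0+(1-\alpha)g_s$. By (14), its total mass is at most $(1+d^{-3})^d$. Each factor has mass $\alpha+(1-\alpha)sg(0)$ at zero.

Write $w_i(x)=\mathbb E[\mathbb I\{i\in\mathcal S\}/\max(|\mathcal S|,1)\mid X=x]$, and let $p_G$ be the marginal density of one coordinate under $G$. Then
$$\int\mathrm{FDR}_\mu\,dG=\alpha\sum_i\int w_i(x)\varphi(x_i)\prod_{l\ne i}p_G(x_l)\,dx.$$
The analogous formula for $G'$, together with (14) and validity, yields
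$$\alpha(1+d^{-3})^d\ge\int\mathrm{FDR}_\mu\,dG'\ge\Big\{1+\frac{1-\alpha}\alpha sg(0)\Big\}(1-d^{-3})^d\int\mathrm{FDR}_\mu\,dG.$$
Hence $\int\mathrm{FDR}_\mu\,dG\le\alpha-c_1s$ for some $c_1>0$ and all large $d$.

Let $A=d-|\mathcal S|$. The false discovery proportion is at least $(|\mathcal I_0|-A)/d$, so $\mathbb E_GA\ge c_1sd$. Each $\ell_i$ is largest at $X_i=0$, where it equals $2\alpha/(1+\alpha)$. Every accepted hypothesis is thus false with posterior probability at least $(1-\alpha)/(1+\alpha)$, and
$$\mathbb E_GT(\mathcal S)\le(1-\alpha)d-\frac{1-\alpha}{1+\alpha}\,c_1sd.$$

It remains to bound the oracle's power. The $\ell_i(X)$ are i.i.d. and nonconstant with mean $\alpha$, so $\mathbb P(\ell_i>\alpha+\gamma)>0$ for some $\gamma>0$. By Chebyshev's inequality, with probability $1-O(d^{-1/3})$ we have $\sum_i(\ell_i-\alpha)\le\gamma d^{2/3}$, and at least $\lceil d^{2/3}\rceil$ of the $\ell_i$ exceed $\alpha+\gamma$. On this event, $k^*\ge d-\lceil d^{2/3}\rceil$. Hence $T^*(G,\mathrm{Id})\ge(1-\alpha)d-O(d^{2/3})$, which proves the theorem. ∎

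Theorems 4.2, 4.3 and 5.1 determine the worst-case price of validity. For fixed $\alpha\in(0,1)$ and $b\ge2$, as $d\to\infty$,
$$\sup_{\Sigma:\ \max_i\Sigma_{ii}\le1}\ \sup_{G\in\mathcal P(b)}\ \inf_{\mathcal S\text{ valid}}\ \{T^*(G,\Sigma)-\mathbb E_GT(\mathcal S)\}\ \asymp\ \frac d{\sqrt{\log d}}.$$

### 5.2 Atoms can cause a linear loss

**Theorem 5.2.** Let $c>0$ and $\alpha+c<1/2$. Let $\Sigma=\mathbf 1\mathbf 1'$, and let the $\mu_i$ be i.i.d. uniform on $\{0,c\}$. Then $T^*(G,\Sigma)=d/2-o(1)$, whereas every valid procedure has $\mathbb E_GT(\mathcal S)\le(\alpha+c)d$.

*Proof.* Here $X=\mu+\zeta\mathbf 1$. With probability $1-2^{1-d}$, the coordinates of $X$ take two values, and the larger value identifies the signals. The oracle then rejects all of them.

Fix $\mu\in\{0,c\}^d$, and let $N$ be the number of rejections among $\{i:\mu_i=c\}$. These hypotheses are the true nulls under $\mu'=\mu-c\mathbf 1$, so validity gives $\mathbb E_{\mu'}N\le\alpha d$. The laws of $X$ under $\mu$ and $\mu'$ are within total variation distance $c$. Hence $\mathbb E_\mu N\le(\alpha+c)d$, and we average over $\mu$. ∎

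## 6. Discussion

For the priors considered here, a procedure can use essentially all the information in a known covariance matrix and still control the FDR at every mean vector. Arbitrary Gaussian dependence does not raise the worst-case order of the price above its order under independence.

Theorem 5.2 explains why the density condition is there. A strong factor allows the data to be recentered at little cost in likelihood, and a valid procedure must guard against each recentering. If many signals share one value, some recentering turns them all into nulls. With independent signals of bounded density, Step 5 in the proof of Theorem 3.3 shows that no admissible recentering creates many new nulls.

The results have three limitations. The constants are far too large for CLF to be recommended at practical values of $d$, and we make no claim of computational efficiency. The error is additive, so the power bounds are informative only when the number of signals is large compared with $d/\sqrt{\log d}$. Finally, $\Sigma$ must be known. In the Wishart model of Ghosh and Sarkar (2026), it would be of interest to find how many degrees of freedom a valid procedure needs in order to match the oracle that knows $\Sigma$.
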